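\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{{\rm Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dS}{\mathbf{d}_S}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{\Large \bf Optimal Worst-Case Rates for Modulated Feedback Switching in Quantum Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liang, Grigoletto and Ticozzi showed that switching among Lindblad generators, with a fixed dwell time and modulated gains, stabilizes a subspace whenever a linear Lyapunov function satisfies a strict descent condition. No generator has to leave the target invariant, but no convergence rate is obtained. We determine the optimal worst-case rate under the same condition. The condition has an integer degree $\ell$, and a new feedback law makes the expected infidelity $O(t^{-1/\kappa_\ell})$, with $\kappa_\ell=3\cdot2^{\ell-2}-1$. The same bound holds almost surely up to a logarithmic factor. For every $\ell$ we construct a system, with zero measurement operator, on which no almost surely stabilizing law with a fixed dwell time is faster. If the measurement separates the target from its complement, we obtain an exponent independent of $\ell$. Finally, for a pure target that no generator leaves invariant and a full-rank initial state, the distance from the target is almost surely not integrable in time, under any measurement and any sampled law with bounded gains.
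\end{abstract}

\section{Introduction}

The preparation of pure states and subspaces is a basic task in quantum control. For a continuously monitored system, the conditional state solves a stochastic master equation~\cite{bouten,barchielli} and can be used for feedback; see~\cite{mirrahimi} and the review~\cite{review}. One way to use dissipation in the loop is to switch among finitely many Lindblad generators. This was studied for the average state in~\cite{scaramuzza} and for the conditional state in~\cite{grigoletto}. In both works, asymptotic stabilization relies on the target being invariant for every generator.

Liang, Grigoletto and Ticozzi~\cite{LGT} removed this requirement by modulating the gain of the active generator. They assume only that, at each state outside the target, some generator strictly decreases a linear function $V(\rho)=\Tr(K\rho)$ comparable to the infidelity. Under this assumption, called \textbf{A2}, their steepest-descent strategy $\sigma_5$ gives global asymptotic stability (GAS) for any dwell time~\cite[Theorem 4.2]{LGT}. Their theorem gives no rate, and it does not say whether another law could converge exponentially. The closest later work that we know is by Wang and Liu~\cite{wangliu}. When non-invariant generators have a stabilizing average, they show that periodic switching with a small period reaches a neighborhood of the target of size proportional to the period. As we shall see, \textbf{A2} does not imply that a stabilizing average exists.

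We attach to \textbf{A2} a \emph{degree} $\ell\geq1$, bounded by the number of generators and by the codimension of the target, and we set
\begin{equation}\label{Eq:kappa}
\kappa_\ell:=3\cdot 2^{\ell-2}-1 .
\end{equation}
Our contributions are the following.\\
(i) Under \textbf{A2} alone, for any dwell time and any gain bound, a new strategy $\sigma_6$ gives GAS with $\E V(\rho(t))=O(t^{-1/\kappa_\ell})$. The same bound holds almost surely up to a logarithmic factor (Theorem~\ref{Thm:Main}). For $\ell=1,2,3$ the rates are $t^{-2}$, $t^{-1/2}$ and $t^{-1/5}$.

\noindent(ii) This exponent is optimal in the worst case. For every $\ell$ there is a system of degree $\ell$, with zero measurement operator, on which every convergent trajectory from a full-rank state eventually satisfies $V\geq cN^{-1/\kappa_\ell}$, where $N$ counts the switching intervals used so far (Theorem~\ref{Thm:Optimal}).

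\noindent(iii) If the measurement also separates the target from its complement (assumption \textbf{A3}), the exponent can be made independent of $\ell$ (Theorem~\ref{Thm:Measured}). The expected trace distance is then $O(t^{-1/4})$ in the model of~\cite{LGT}, and $O(t^{-1})$ when the diffusion scales as the square root of the gain.

\noindent(iv) For a pure target that is invariant for none of the generators, and a full-rank initial state, the trace distance is almost surely not integrable under any admissible law and any measurement (Theorem~\ref{Thm:NoGo}). Exponential stabilization is therefore impossible for all such systems.

Table~\ref{table} summarizes the comparison. Several of our tools are borrowed. The degree comes from the facial reduction of Borwein and Wolkowicz~\cite{borwein}. Lemma~\ref{Lemma:Weights} is a dual form of Sturm's error bound for linear matrix inequalities~\cite{sturm}, whose nested example also suggests the algebraic pattern in Section~\ref{Sec:Optimal}. Symmetric cycles are Strang's splitting~\cite{strang}, and they appear with a fixed period in~\cite{wangliu}. Square-root Lyapunov functions for monitored systems are used in~\cite{LAM,cardona}.

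\begin{table}[t]
\footnotesize
\caption{\footnotesize\bf Modulated switching with a fixed dwell time}
\label{table}
\centering
\begin{tabular}{p{27mm}||p{48mm}|p{38mm}}
{\bf Assumptions} & {\bf Law and guarantee} & {\bf Optimality}\\
\hline\hline
\textbf{A2} & $\sigma_5$: GAS \cite[Theorem 4.2]{LGT} & no rate given\\
\hline
\textbf{A2}, degree $\ell$ & $\sigma_6$: GAS, $\E V=O(t^{-1/\kappa_\ell})$ \newline Theorem~\ref{Thm:Main} & worst case, for every $\ell$ \newline Theorem~\ref{Thm:Optimal}\\
\hline
\textbf{A2}, \textbf{A3}, \newline square-root scaling & $\sigma_7$: GAS, $\E\,\dS=O(t^{-1})$ \newline Theorem~\ref{Thm:Measured} & pure target, no invariant generator: Theorem~\ref{Thm:NoGo}\\
\hline
\end{tabular}
\end{table}

Section~\ref{Sec:Setting} describes the model and defines the degree. Section~\ref{Sec:Upper} contains the switching strategies and their rates, and Section~\ref{Sec:Lower} the lower bounds. Section~\ref{Sec:Examples} treats two examples. Two probabilistic estimates are proved in the appendix.

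\textit{Notations:} $\cH$ is a finite-dimensional Hilbert space, $\mathbf I$ its identity and $\mathcal S(\cH)$ its set of density matrices. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, and $\bar\lambda(A)$ for the largest eigenvalue of a Hermitian matrix $A$. A star denotes the adjoint, in the Hilbert--Schmidt sense for maps on matrices. For $w\in[0,\infty)^m$ we set $|w|=\sum_kw_k$. The letter $c$ denotes positive constants that may change from line to line.

\section{System description and problem setting}\label{Sec:Setting}

\subsection{Modulated stochastic master equations}
For $k\in\cM=\{1,\dots,m\}$, let
\[
\cL_k(\rho)=-i[H_k,\rho]+\cD_{L_k}(\rho)+\cD_C(\rho),\qquad
\cD_A(\rho)=A\rho A^*-\tfrac12(A^*A\rho+\rho A^*A),
\]
with $H_k=H_k^*$, and put $\cL_w=\sum_kw_k\cL_k$. The channel $C$ is monitored with efficiency $\eta\in(0,1]$, and $\cG_C(\rho)=\sqrt\eta\,\big(C\rho+\rho C^*-\Tr((C+C^*)\rho)\rho\big)$. Given a Wiener process $W$ with augmented filtration $(\cF_t)$, we consider
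\begin{equation}\label{Eq:SME}
d\rho(t)=\sum_{k\in\cM}v^k_t\cL_k(\rho(t))\,dt+v_t^{\nu/2}\,\cG_C(\rho(t))\,dW(t),\qquad v_t:=\sum_{k\in\cM}v_t^k,
\end{equation}
with $\rho(0)=\rho_0\in\mathcal S(\cH)$ and $\nu\in\{1,2\}$. The model of~\cite{LGT} is $\nu=2$. The case $\nu=1$ describes noise operators scaled by $\sqrt{v_t}$ at constant detection efficiency. Our results hold for both values unless stated otherwise.

Fix a dwell time $\Delta t>0$ and a gain bound $\bar v>0$ with $\eta\bar v^{\nu-1}\leq1$, and let $t_n=n\Delta t$. A law is \emph{admissible} if on each $[t_n,t_{n+1})$ the gains $v^k_t\in[0,\bar v]$ are constant and $\cF_{t_n}$-measurable, and at most one of them is nonzero. On such an interval, \eqref{Eq:SME} is a standard stochastic master equation with measurement operator $\sqrt{v_t}\,C$ and efficiency $\eta v_t^{\nu-1}\leq 1$. It has a unique strong solution, which stays in $\mathcal S(\cH)$~\cite{barchielli,mirrahimi}.

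The diffusion coefficient is bounded. Hence, if the gains on $[s,t]$ are $\cF_s$-measurable, $\E(\rho(t)|\cF_s)$ is obtained from $\rho(s)$ by solving~\eqref{Eq:SME} without the diffusion term.

\subsection{Stable subspaces and convergence rates}
Let $\cH=\cH_S\oplus\cH_R$, where $\cH_S$ is the target and both summands are nonzero. Let $\Pi_S,\Pi_R$ be the orthogonal projections, and $\dS(\rho)=\|\rho-\Pi_S\rho\Pi_S\|_1$. Throughout, $K\geq0$ has kernel $\cH_S$ and is normalized by $\|K\|=1$. We set $V(\rho)=\Tr(K\rho)$ and $V(t)=V(\rho(t))$. By~\cite[Lemma 2.6]{LGT} and its proof,
\begin{equation}\label{Eq:Dist}
c^{-1}\Tr(\Pi_R\rho)\leq V(\rho)\leq\Tr(\Pi_R\rho)\leq\dS(\rho)\leq c\sqrt{V(\rho)} .
\end{equation}
Thus $V$ is comparable to the infidelity $\Tr(\Pi_R\rho)$. We use the stability notions of~\cite{LGT}, with $\hat\rho(t)=\E\rho(t)$.

\begin{definition}
With each condition required for all $\rho_0$, the target is
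\begin{enumerate}
\item \emph{GAS in mean} if $\dS(\hat\rho(t))\to0$ and $\sup_t\dS(\hat\rho(t))\leq\chi(\dS(\rho_0))$ for a fixed class-$\mathcal K$ function $\chi$;
\item \emph{GAS almost surely} if $\dS(\rho(t))\to0$ almost surely and, for each $\varepsilon>0$, there is a class-$\mathcal K$ function $\chi$ with $\PP\big(\sup_t\dS(\rho(t))\leq\chi(\dS(\rho_0))\big)\geq1-\varepsilon$;
\item \emph{globally exponentially stable (GES) in mean} if $\dS(\hat\rho(t))\leq c\,e^{-\lambda t}\dS(\rho_0)$ for fixed $c,\lambda>0$, and \emph{GES almost surely} if $\limsup_{t\to\infty}t^{-1}\log\dS(\rho(t))<0$ almost surely.
\end{enumerate}
\end{definition}

We keep the label used in~\cite{LGT} for the descent condition. Let $A_k:=\cL_k^*(K)$.
\begin{description}
\item[\textbf{A2}:] $\mathbf L_K(\rho):=\min_{k\in\cM}\Tr(A_k\rho)<0$ for every $\rho\in\mathcal S(\cH)$ with $V(\rho)>0$.
\end{description}
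\textbf{Rate problem:} Find the fastest decay of $V(t)$ that stabilizing admissible laws can guarantee under \textbf{A2}.

\subsection{The degree of the descent condition}
The \emph{compression} of a matrix $B$ to a subspace $\cU$ is $\Pi_\cU B\Pi_\cU$, regarded as an operator on $\cU$.

\begin{definition}
A \emph{descent chain} of length $\ell$ consists of subspaces
\[
\cH=\cU_0\supsetneq\cU_1\supsetneq\dots\supsetneq\cU_\ell=\cH_S
\]
and probability vectors $\gamma^1,\dots,\gamma^\ell$ on $\cM$ such that, for each $j$, the compression of $B_j:=\sum_k\gamma^j_kA_k$ to $\cU_{j-1}$ is negative semidefinite with kernel $\cU_j$. The \emph{degree} is the smallest length of a descent chain.
\end{definition}

\begin{lemma}\label{Lemma:Chain}
Under \emph{\textbf{A2}} a descent chain exists. In any descent chain, $\ell\leq\min\{m,\dim\cH_R\}$ and each $\gamma^j$ is supported on $\cM_0:=\{k\in\cM\,|\,\Pi_SA_k\Pi_S=0\}$.
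\end{lemma}
\emph{Proof.}
For $\psi\in\cH_S$ we have $K\psi=0$, so
\begin{equation}\label{Eq:Sblock}
\langle\psi,A_k\psi\rangle=\langle L_k\psi,KL_k\psi\rangle+\langle C\psi,KC\psi\rangle\geq0 .
\end{equation}
Let $\cU\supsetneq\cH_S$, and let $A_k^\cU$ be the compression of $A_k$ to $\cU$. By \textbf{A2}, the open cone of positive definite operators on $\cU$ is disjoint from the cone $\{X=X^*\,|\,\Tr(A^\cU_kX)\geq0\ \forall k\}$. Separation gives a Hermitian $B\neq0$ with $\Tr(BX)\leq0$ on the first cone and $\Tr(BX)\geq0$ on the second. Then $B\leq0$ and, by Farkas' lemma, $B=\sum_k\gamma_kA_k^\cU$ with $\gamma\geq0$. We normalize $|\gamma|=1$. By~\eqref{Eq:Sblock}, $\cH_S\subset\ker B\subsetneq\cU$. Starting from $\cU=\cH$ and repeating this step on $\ker B$ produces a chain.

In any chain, $\ell\leq\dim\cH_R$. The compression of $B_i$ to $\cU_{j-1}$ vanishes for $i<j$ but not for $i=j$. Hence the $\gamma^j$ are linearly independent, and $\ell\leq m$. Finally, $\Pi_SB_j\Pi_S=0$ and~\eqref{Eq:Sblock} give the statement about supports.
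\hfill$\square$

\medskip
By~\eqref{Eq:Sblock}, the degree is one exactly when $\cL^*_\gamma(K)\leq-cK$ for a probability vector $\gamma$. If $\cH_S$ is invariant and GAS for some convex combination $\cL_\gamma$, then a $K$ with this property exists (\cite{benoist}; see~\cite[Theorem 2.5]{LGT}).

From now on we fix a shortest chain. The next lemma merges its levels into one family of weights.

\begin{lemma}\label{Lemma:Weights}
For $p\in(0,1]$, let $r_j=p^{2^{\ell-1}-2^{\ell-j}}$ and $w(p)=\sum_{j=1}^\ell r_j\gamma^j$, so that $|w(p)|\leq\ell$. There are constants $0<a\leq b$, independent of $p$, such that
\begin{equation}\label{Eq:Weights}
\cL^*_{w(p)}(K)\leq-p^{2^{\ell-1}-1}\,(aK-bp\,\mathbf I).
\end{equation}
\end{lemma}
\emph{Proof.}
Let $\psi$ be a unit vector and $\psi_j$ its projection on $\cU_{j-1}\ominus\cU_j$. The projection of $\psi$ on $\cU_{j-1}$ is $\psi-\sum_{i<j}\psi_i$. Hence there is $a>0$, independent of $\psi$ and $j$, such that
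\[
\langle\psi,B_j\psi\rangle\leq-2a\|\psi_j\|^2+2\|B_j\|\sum_{i<j}\|\psi_i\| .
\]
Put $b_0=2\sum_j\|B_j\|$. Since $r_1\geq\dots\geq r_\ell$, Young's inequality gives
\begin{align*}
\sum_jr_j\langle\psi,B_j\psi\rangle
&\leq-2a\sum_jr_j\|\psi_j\|^2+b_0\sum_{i<\ell}r_{i+1}\|\psi_i\|\\
&\leq-a\sum_jr_j\|\psi_j\|^2+\frac{b_0^2}{4a}\sum_{i<\ell}\frac{r_{i+1}^2}{r_i}.
\end{align*}
Now $r_{i+1}^2/r_i=p\,r_\ell$ for every $i<\ell$, and $\sum_jr_j\|\psi_j\|^2\geq r_\ell\langle\psi,K\psi\rangle$. Since $r_\ell=p^{2^{\ell-1}-1}$, the claim follows.
\hfill$\square$

\medskip
Taking $p=aV(\rho)/(2b)$ in~\eqref{Eq:Weights} gives
\begin{equation}\label{Eq:Loj}
\mathbf L_K(\rho)\leq-c\,V(\rho)^{2^{\ell-1}} .
\end{equation}
The proof used only the chain, so the existence of a descent chain is equivalent to \textbf{A2}.

\section{Polynomial stabilization of the target subspace}\label{Sec:Upper}

Inequality~\eqref{Eq:Loj} already gives a rate for the strategy $\sigma_5$ of~\cite{LGT}. At time $t_n$, that strategy selects a minimizer in $\mathbf L_K(\rho(t_n))$ and uses the gain $-\mathbf L_K(\rho(t_n))/(\bar M\Delta t)$. Here $\bar M>0$ is an upper bound for all $\Tr(K\cL_k^2(\rho))$, enlarged if necessary to respect the gain bound.

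\begin{proposition}\label{Prop:Steepest}
If \emph{\textbf{A2}} holds with degree $\ell$, then $\E V(t)=O(t^{-1/(2^\ell-1)})$ under $\sigma_5$.
\end{proposition}
\emph{Proof.}
Taylor's formula and~\eqref{Eq:Loj} give $\E(V(t)|\cF_{t_n})\leq V(t_n)$ on $[t_n,t_{n+1}]$, and
\[
\E(V(t_{n+1})|\cF_{t_n})\leq V(t_n)-\frac{\mathbf L_K(\rho(t_n))^2}{2\bar M}\leq V(t_n)-cV(t_n)^{2^\ell}.
\]
Take expectations, use Jensen's inequality, and apply~\eqref{Eq:Recursion} from the appendix.
\hfill$\square$

\medskip
We have $\kappa_\ell<2^\ell-1$, and Section~\ref{Sec:Qubit} shows that $\sigma_5$ can indeed be suboptimal. It insists that the conditional mean of $V$ decrease on every switching interval. The next strategy asks for a decrease only over a whole cycle, which permits larger gains.

\subsection{Switching strategy based on symmetric cycles}
The \emph{cycle with weights} $w\in[0,\infty)^m$ lasts $T:=2m\Delta t$. It activates the generators in the order $1,\dots,m,m,\dots,1$, each for a time $\Delta t$, and gives generator $k$ the gain $w_k/(2\Delta t)$. Its mean propagator is
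\[
\Phi_w=e^{w_1\cL_1/2}\cdots e^{w_m\cL_m/2}\,e^{w_m\cL_m/2}\cdots e^{w_1\cL_1/2}.
\]
The second-order commutators cancel by symmetry, so $\Phi_w$ and $e^{\cL_w}$ have the same Taylor polynomial of degree two in $w$. Therefore
\begin{equation}\label{Eq:Strang}
\|\Phi_w\rho-e^{\cL_w}\rho\|_1\leq c|w|^3,\qquad |w|\leq\ell,\quad\rho\in\mathcal S(\cH).
\end{equation}

\begin{lemma}\label{Lemma:Cycle}
For $p\in(0,1]$, let $h=p^{2^{\ell-2}}$ and $\Phi(p)=\Phi_{hw(p)}$. There are constants $a_1\in(0,1)$ and $b_1>0$ such that, for all $p$ and $\rho$,
\[
V(\Phi(p)\rho)\leq(1-a_1p^{\kappa_\ell})V(\rho)+b_1p^{\kappa_\ell+1}.
\]
\end{lemma}
\emph{Proof.}
We have $h\,p^{2^{\ell-1}-1}=p^{\kappa_\ell}$ and $h^3=p^{\kappa_\ell+1}$. By~\eqref{Eq:Weights}, the function $f(s)=V(e^{s\cL_{hw(p)}}\rho)$ satisfies $f'\leq-ap^{\kappa_\ell}f+bp^{\kappa_\ell+1}$. Hence $f(1)\leq e^{-ap^{\kappa_\ell}}V(\rho)+bp^{\kappa_\ell+1}$. By convexity, $e^{-ap^{\kappa_\ell}}\leq1-a_1p^{\kappa_\ell}$ with $a_1=1-e^{-a}$. By~\eqref{Eq:Strang}, passing to $\Phi(p)$ adds at most $ch^3$.
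\hfill$\square$

\medskip
Write $T_n=nT$ and $V_n=V(T_n)$, and let $\alpha_0=\min\{1,\ a_1/(2b_1),\ (2\bar v\Delta t/\ell)^2\}$.

\begin{definition}[Switching strategy $\sigma_6$]
Fix $\alpha\in(0,\alpha_0]$. On $[T_n,T_{n+1})$, run the cycle with weights $w^n$, where
\[
p_n=\alpha V_n,\qquad h_n=p_n^{2^{\ell-2}},\qquad
w^n=\begin{cases}h_n\,w(p_n),&V_n>0,\\0,&V_n=0.\end{cases}
\]
\end{definition}

The strategy reads one number, $V_n$, from the filter per cycle. It is admissible, because $h_n\leq\sqrt\alpha$ and so every gain is at most $\ell\sqrt\alpha/(2\Delta t)\leq\bar v$. For $\kappa>0$, define
\[
\beta_\kappa(t):=V(\rho_0)\big(1+V(\rho_0)^{\kappa}\,t\big)^{-1/\kappa}\leq\min\{V(\rho_0),\,t^{-1/\kappa}\}.
\]

\begin{theorem}\label{Thm:Main}
Assume \emph{\textbf{A2}}, with degree $\ell$. For any dwell time, $\sigma_6$ makes $\cH_S$ GAS in mean and almost surely for~\eqref{Eq:SME}. There is a constant $M$ such that, for all $\rho_0$, $t\geq0$ and $\lambda>0$,
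\[
\E V(t)\leq M\beta_{\kappa_\ell}(t),\qquad
\PP\Big(\sup_{s\geq t}V(s)>\lambda\,\beta_{\kappa_\ell}(t)\Big)\leq\frac M\lambda .
\]
Moreover, $\E\,\dS(\rho(t))=O(t^{-1/(2\kappa_\ell)})$, and $V(t)=O(t^{-1/\kappa_\ell}\log^2t)$ almost surely.
\end{theorem}
\emph{Proof.}
The gains of the $n$-th cycle are $\cF_{T_n}$-measurable. On $\{V_n>0\}$ we thus have $\E(V_{n+1}|\cF_{T_n})=V(\Phi(p_n)\rho(T_n))$. Since $b_1p_n\leq a_1V_n/2$, Lemma~\ref{Lemma:Cycle} gives
\begin{equation}\label{Eq:Drift}
\E(V_{n+1}|\cF_{T_n})\leq\big(1-\tfrac12a_1\alpha^{\kappa_\ell}V_n^{\kappa_\ell}\big)V_n .
\end{equation}
On $\{V_n=0\}$ the state does not move, so~\eqref{Eq:Drift} holds there too. By Lemma~\ref{Lemma:Chain} and the definition of $h_n$,
\begin{equation}\label{Eq:Small}
w^n\text{ is supported on }\cM_0,\qquad |w^n|\leq\ell h_n,\qquad h_n^2\leq\alpha V_n\leq V_n .
\end{equation}
These properties control the motion inside a cycle, and Lemma~\ref{Lemma:Rate} with $r=1$ and $\kappa=\kappa_\ell$ gives all the assertions.
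\hfill$\square$

\subsection{An open-loop strategy for pure states}
Passing from $V$ to $\dS$ through~\eqref{Eq:Dist} halves the exponent. For $\ell=1$ this loss is in general unavoidable, by Theorem~\ref{Thm:NoGo}. For $\ell\geq2$ and a pure target, it can be avoided for the average state. The following statement concerns convergence in mean only.

\begin{proposition}\label{Prop:Pure}
Assume \emph{\textbf{A2}} with degree $\ell\geq2$, and $\dim\cH_S=1$. There are a deterministic admissible law and a constant $M$ such that $\|\hat\rho(t)-\Pi_S\|_1\leq M(1+t)^{-1/\kappa_\ell}$ for all $\rho_0$ and $t\geq 0$.
\end{proposition}
\emph{Proof.}
Iterating Lemma~\ref{Lemma:Cycle} gives $V(\Phi(p)^n\rho)\leq(1-a_1p^{\kappa_\ell})^n+b_1p/a_1$. Hence there are $\bar p\in(0,\alpha_0]$ and $n_0>0$ with the following property. For $p\leq\bar p$ and $n(p)=\lceil n_0p^{-\kappa_\ell}\rceil$, the map $\Phi(p)^{n(p)}$ sends every state to within $1/4$ of $\Pi_S$ in trace norm. A traceless Hermitian $X$ is $\|X\|_1/2$ times a difference of two states, so this map contracts such matrices by the factor $1/4$. Thus $\Phi(p)$ has a unique fixed state $\rho_p$, and $V(\rho_p)\leq b_1p/a_1$.

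The map $X\mapsto X-\Phi(p)X+\Tr(X)\Pi_S$ is invertible, since an element of its kernel is a traceless fixed point. It sends $\rho_p$ to $\Pi_S$. For $\ell\geq2$ the weights $hw(p)$ are polynomials in $p$, so $\Phi(p)$ is entire. By Cramer's rule, $\rho_p$ extends meromorphically to a neighborhood of $p=0$. It tends to $\Pi_S$ as $p\downarrow0$, so the singularity is removable. After reducing $\bar p$, we get $\|\rho_p-\Pi_S\|_1\leq c_1p$ for $p\leq\bar p$.

In stage $j=0,1,\dots$, run the cycle of $\Phi(\bar p_j)$ exactly $n(\bar p_j)$ times, where $\bar p_j=2^{-j}\bar p$. Let $\delta_j$ be the value of $\|\hat\rho-\Pi_S\|_1$ at the start of stage $j$. Then $\delta_{j+1}\leq(\delta_j+c_1\bar p_j)/4+c_1\bar p_j$, which implies $\delta_j\leq c\bar p_j$. During the stage, the distance from the fixed state does not increase from one cycle to the next. Inside a cycle, $\hat\rho$ moves by at most $ch\leq c\bar p_j$. The error is therefore at most $c\bar p_j$ throughout stage $j$, which ends before time $c\bar p_j^{-\kappa_\ell}$.
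\hfill$\square$

\subsection{Switching strategy for separating measurements}
The preceding estimates do not use the information gained from the measurement. Let $C_S$ be the compression of $C$ to $\cH_S$, and consider the following assumption.
\begin{description}
\item[\textbf{A3}:] $C$ commutes with $\Pi_S$ and, possibly after replacing $(C,W)$ by $(-C,-W)$, there is $\delta>0$ such that $KC+C^*K\geq\big(\bar\lambda(C_S+C_S^*)+\delta\big)K$.
\end{description}
It holds, for instance, if $C$ is Hermitian, commutes with $K$, and its spectrum on $\cH_R$ lies strictly above, or strictly below, its spectrum on $\cH_S$. Near the target, the first level of the chain then suffices.

\begin{definition}[Switching strategy $\sigma_7$]
Fix $\alpha\in(0,\alpha_0]$ and $\theta\in(0,1)$. If $V_n>\theta$, act on $[T_n,T_{n+1})$ as $\sigma_6$ does. Otherwise, run the cycle with weights
\[
w^n=h_n\gamma^1,\qquad h_n=(\alpha V_n)^{1/(3-\nu)} .
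\]
\end{definition}

This strategy is admissible and satisfies~\eqref{Eq:Small}. Note that~\eqref{Eq:kappa} gives $\kappa_\nu=\nu/(3-\nu)$ for $\nu\in\{1,2\}$.

\begin{theorem}\label{Thm:Measured}
Assume \emph{\textbf{A2}}, with any degree, and \emph{\textbf{A3}}. For $\alpha$ and $\theta$ small enough, $\sigma_7$ makes $\cH_S$ GAS in mean and almost surely for~\eqref{Eq:SME}, with
\[
\E\,\dS(\rho(t))=O(t^{-1/(2\kappa_\nu)}),\qquad V(t)=O(t^{-1/\kappa_\nu}\log^4t)\quad a.s.
\]
The first rate is $t^{-1}$ for $\nu=1$ and $t^{-1/4}$ for $\nu=2$.
\end{theorem}
\emph{Proof.}
Write $\E_n=\E(\cdot|\cF_{T_n})$ and $h=h_n$. Suppose first that $0<V_n\leq\theta$. All constants in this case are independent of $\alpha$ and $\theta$.

For $t\in[T_n,T_{n+1}]$, let $K_t$ be the image of $K$ under the adjoint of the mean propagator from $t$ to $T_{n+1}$. Then $X_t:=\E(V_{n+1}|\cF_t)=\Tr(K_t\rho(t))$ satisfies
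\[
dX_t=v_t^{\nu/2}\xi_t\,dW(t),\qquad\xi_t=\Tr\big(K_t\cG_C(\rho(t))\big).
\]
Since $B_1\leq0$, estimate~\eqref{Eq:Strang} gives
\begin{equation}\label{Eq:X0}
X_{T_n}\leq V_n+ch^3=(1+c\alpha h^\nu)V_n .
\end{equation}

We next bound $\E_n\xi_t$ from below. As $C$ is block diagonal, $\Tr((C+C^*)\rho)\leq\bar\lambda(C_S+C_S^*)+cV(\rho)$. With \textbf{A3}, this yields
\[
\Tr(K\cG_C(\rho))\geq\sqrt\eta\,\delta V(\rho)-cV(\rho)^2 .
\]
For $k\in\cM_0$, both $A_k$ and $A_kC+C^*A_k$ have zero compression to $\cH_S$. Hence $|\Tr(A_k\cG_C(\rho))|\leq c\sqrt{V(\rho)}$ by~\eqref{Eq:Dist}. Expanding the propagator gives $K_t=K+\sum_{k\in\cM_0}\tau_k(t)A_k+O(h^2)$, with $0\leq\tau_k(t)\leq h$. Consequently
\[
\xi_t\geq\sqrt\eta\,\delta V(t)-c\big(V(t)^2+h\sqrt{V(t)}+h^2\big).
\]
By Lemma~\ref{Lemma:Inside} and~\eqref{Eq:Small},
\[
(\mu^{-1}-\alpha)V_n\leq\E_nV(t)\leq2\mu V_n,\qquad\E_nV(t)^2\leq4\mu V_n^2 .
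\]
Thus $\E_n\xi_t\geq\big(\sqrt\eta\,\delta/\mu-c(\theta+\sqrt\alpha)\big)V_n\geq\sqrt\eta\,\delta V_n/(2\mu)$ when $\alpha$ and $\theta$ are small.

We also have $\E_nX_t^2\leq\E_nV_{n+1}^2\leq4\mu V_n^2$. For $0<\varepsilon\leq V_n$, the Cauchy--Schwarz inequality therefore gives
\[
\E_n\frac{\xi_t^2}{(X_t+\varepsilon)^{3/2}}\geq\frac{(\E_n\xi_t)^2}{\E_n(X_t+\varepsilon)^{3/2}}\geq c\sqrt{V_n}.
\]
The drift of $\sqrt{X_t+\varepsilon}$ is $-\frac18v_t^\nu\xi_t^2(X_t+\varepsilon)^{-3/2}$, and the integral of $v_t^\nu$ over the cycle is a fixed positive multiple of $h^\nu$. Apply It\^o's formula, use~\eqref{Eq:X0} and let $\varepsilon\downarrow0$. For some $c_2>0$ and all small $\alpha$, we obtain
\[
\E_n\sqrt{V_{n+1}}\leq(1+c\alpha h^\nu-c_2h^\nu)\sqrt{V_n}\leq\big(1-\tfrac12c_2(\alpha V_n)^{\kappa_\nu}\big)\sqrt{V_n}.
\]

Now fix $\alpha$ and $\theta$. If $V_n>\theta$, then~\eqref{Eq:Drift} and Jensen's inequality contract $\sqrt{V_n}$ by a fixed factor less than one. The case $V_n=0$ is trivial. Since $V_n\leq1$, in all cases $\E_n\sqrt{V_{n+1}}\leq(1-c_0V_n^{\kappa_\nu})\sqrt{V_n}$ for some $c_0>0$. Lemma~\ref{Lemma:Rate} with $r=1/2$ completes the proof.
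\hfill$\square$

\section{Limits on the convergence rate}\label{Sec:Lower}

\subsection{Optimality of the exponent}\label{Sec:Optimal}
Fix $\ell\geq1$. Let $\cH$ have the orthonormal basis $|S\rangle,|0\rangle,\dots,|\ell\rangle$, with $\cH_S=\mathrm{span}\{|S\rangle\}$, and let $R_j=\kb jS-\kb Sj$. We take $\ell+1$ generators, indexed by $k=0,\dots,\ell$:
\begin{equation}\label{Eq:Example}
\begin{gathered}
C=0,\qquad H_k=iJ_k,\qquad J_0=-R_0,\qquad J_k=R_{k-1}\quad(k\geq1),\\
L_k=\sqrt2\,\kb\ell k\quad(k<\ell),\qquad L_\ell=\sqrt2\,\kb S\ell .
\end{gathered}
\end{equation}
Only generator $\ell$ empties level $\ell$. Each generator $k\geq1$ creates an amplitude on level $k-1$, which generator $k-1$ has to remove. That removal refills level $\ell$.

For $K=\sum_{j<\ell}\kb jj+\frac12\kb\ell\ell$ and $X_j=\kb jS+\kb Sj$, a direct computation gives
\[
A_0=-X_0-\kb00,\qquad A_k=X_{k-1}-\kb kk\quad(k\geq1).
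\]
Take $B_1=(A_0+A_1)/2$, $B_j=A_j$ for $j\geq2$, and $\cU_j=\mathrm{span}\{|S\rangle,|j+1\rangle,\dots,|\ell\rangle\}$ for $j\geq1$. This is a descent chain of length $\ell$, so \textbf{A2} holds.

Since $C=0$, equation~\eqref{Eq:SME} is an ordinary differential equation along each realization of the gains. The next theorem applies to each realization, so it covers randomized laws as well.

\begin{theorem}\label{Thm:Optimal}
Consider system~\eqref{Eq:Example} with $\langle\ell|\rho_0|\ell\rangle>0$. Let the gains be any nonnegative, locally integrable functions for which $\Tr(\Pi_R\rho(t))\to0$.
\begin{enumerate}
\item Suppose that $[0,\infty)$ is partitioned into intervals, on each of which at most one generator is used, and that $N(t)<\infty$ of them meet $[0,t]$. Then, for all large $t$,
\[
\Tr(\Pi_R\rho(t))\geq\tfrac1{440}\,\big(40N(t)\big)^{-1/\kappa_\ell}.
\]
\item Suppose that $\ell\geq2$ and that all gains are at most $\bar v$, with simultaneous activation allowed. Then, for all large $t$,
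\[
\Tr(\Pi_R\rho(t))\geq\tfrac1{440}\,(\bar v\,t)^{-1/(2^{\ell-1}-1)}.
\]
\end{enumerate}
In particular, every admissible law that makes $\cH_S$ GAS almost surely satisfies $\liminf_{t\to\infty}t^{1/\kappa_\ell}V(t)>0$ almost surely, and $\liminf_{t\to\infty}t^{1/\kappa_\ell}\,\E V(t)>0$.
\end{theorem}
\emph{Proof.}
The matrices $J_k$ and $L_k$ are real. For the given gains, the entrywise real part of $\rho(t)$ is a state that solves the same equation and has the same diagonal. We may thus assume that $\rho(t)$ is real.

\emph{Step 1: time windows.} The population $q=\rho_{\ell\ell}$ satisfies
\begin{equation}\label{Eq:q}
\dot q=2\sum_{j<\ell}v^j_t\rho_{jj}-2v^\ell_tq .
\end{equation}
Since $q(0)>0$ and $q(t)\to0$, we have $\int_0^\infty v_t^\ell\,dt=\infty$. Choose $\tau_0$ such that $\Tr(\Pi_R\rho(t))\leq1/64$ for $t\geq\tau_0$. Then choose $\tau_n\uparrow\infty$ such that $v^\ell$ has integral one over each $[\tau_n,\tau_{n+1}]$. Fix one such window, and put
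\[
I_k=\int_{\tau_n}^{\tau_{n+1}}v^k_t\,dt,\qquad
\Lambda=2\int_{\tau_n}^{\tau_{n+1}}\sum_{j<\ell}v_t^j\rho_{jj}\,dt,\qquad x=8\Lambda .
\]
By~\eqref{Eq:q}, $q(\tau_{n+1})\geq e^{-2}\Lambda$. Hence $\Lambda\leq e^2/64<1/8$ and $x<1$. Likewise,
\begin{equation}\label{Eq:qlower}
q(t)\geq e^{-4}\Lambda\geq x/440,\qquad t\in[\tau_{n+1},\tau_{n+2}].
\end{equation}
It remains to bound $x$ from below.

\emph{Step 2: the evolution without jumps.} Let $Q_t=\sum_kv_t^k(J_k-\kb kk)$, so that $\dot\rho=Q_t\rho+\rho Q_t^*+\sum_kv_t^kL_k\rho L_k^*$. Define a real vector $\psi(t)$ on the window by
\[
\dot\psi=Q_t\psi,\qquad\psi(\tau_n)=\rho(\tau_n)|S\rangle\big/\sqrt{\rho_{SS}(\tau_n)} .
\]
The Cauchy--Schwarz inequality gives $\psi\psi^*\leq\rho$ at $\tau_n$. The jump terms are positive, so by variation of constants $\psi\psi^*\leq\rho$ on the whole window. Therefore
\[
\sum_{k=0}^\ell\psi_k^2\leq\frac1{64},\qquad\int_{\tau_n}^{\tau_{n+1}}\sum_{j<\ell}v_t^j\psi_j^2\,dt\leq\frac\Lambda2 .
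\]
We have $\|\psi(\tau_n)\|^2\geq63/64$ and $\frac d{dt}\|\psi\|^2=-2\sum_kv^k_t\psi_k^2$. Thus $\psi_S^2\geq\frac{63}{64}-\Lambda-\frac2{64}-\frac1{64}>\frac14$. Since $\psi_S(\tau_n)>0$, continuity gives $\frac12\leq\psi_S\leq1$ on the window. The other components obey
\begin{equation}\label{Eq:psi}
\dot\psi_0=(v_t^1-v_t^0)\psi_S-v_t^0\psi_0,\qquad
\dot\psi_j=v_t^{j+1}\psi_S-v_t^j\psi_j\quad(1\leq j<\ell).
\end{equation}

\emph{Step 3: each level squares the effort.} For $1\leq j<\ell$, integrate~\eqref{Eq:psi} and use $|\psi_j|\leq1/8$ and the Cauchy--Schwarz inequality:
\[
\tfrac12I_{j+1}\leq\tfrac14+\sqrt{I_j\Lambda/2}.
\]
If $I_{j+1}\geq1$, this gives $I_{j+1}^2\leq xI_j$, and in particular $I_j\geq1$. Starting from $I_\ell=1$, downward induction yields
\begin{equation}\label{Eq:I1}
I_1\geq1,\qquad x^{2^{\ell-1}-1}I_1\geq1 .
\end{equation}
Under the hypotheses of part 2, $I_1\leq\bar v\tau_{n+1}$. Then~\eqref{Eq:qlower} and~\eqref{Eq:I1} prove that part.

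\emph{Step 4: the cost of using one generator at a time.} Integrating the first equation in~\eqref{Eq:psi} gives $\frac12I_1\leq\frac14+\frac98I_0$. Hence $I_0\geq I_1/5$. Consider the intersection of the window with an interval on which only generator $0$ is used, and let $h>0$ be the integral of $v^0$ over it. In the variable $s=\int v^0_t\,dt$ we have $d\psi_0/ds=-\psi_S-\psi_0\leq-1/4$. Therefore
\[
\int_0^h\psi_0^2\,ds\geq\frac1{2h}\int_0^h\!\!\int_0^h\big(\psi_0(s)-\psi_0(s')\big)^2ds\,ds'\geq\frac{h^3}{192}.
\]
There are at most $N=N(\tau_{n+1})$ such intervals, and their values of $h$ add up to $I_0$. By H\"older's inequality, $\Lambda/2\geq I_0^3/(192N^2)$. It follows that $x\geq I_1^3/(1500N^2)$. Together with~\eqref{Eq:I1}, this gives
\[
x^{2\kappa_\ell}=x\cdot x^{3(2^{\ell-1}-1)}\geq\frac1{1500N^2}\geq\frac1{(40N)^2}.
\]
By~\eqref{Eq:qlower}, part 1 holds for all $t\geq\tau_1$.

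For an admissible law, $N(t)\leq1+t/\Delta t$. The last assertions follow from part 1, the bound $V\geq\frac12\Tr(\Pi_R\rho)$ and Fatou's lemma.
\hfill$\square$

\medskip
System~\eqref{Eq:Example} has degree exactly $\ell$, and no other choice of $K$ lowers it. Otherwise Theorem~\ref{Thm:Main} would contradict part 1. Thus the bound on $\E V(t)$ in Theorem~\ref{Thm:Main} has the optimal order in every degree. For $\ell\geq2$, so does the bound of Proposition~\ref{Prop:Pure} among deterministic laws. Part 2 shows that \textbf{A2} does not imply exponential stabilizability with bounded gains, even if the switching is arbitrarily fast.

\subsection{An obstruction valid for every measurement}
Theorem~\ref{Thm:Measured} shows that an informative measurement can beat the worst-case exponent. The next bound holds for all $C$. When $\dim\cH_S=1$, the target is invariant for $\cL_k$ exactly if $\cL_k(\Pi_S)=0$.

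\begin{theorem}\label{Thm:NoGo}
Let $\dim\cH_S=1$ and $\cL_k(\Pi_S)\neq0$ for all $k\in\cM$. For every admissible law and every full-rank $\rho_0$,
\[
\int_0^\infty\dS(\rho(t))\,dt=\infty\quad a.s.
\]
In particular, no admissible law makes $\cH_S$ GES, either in mean or almost surely.
\end{theorem}
\emph{Proof.}
We first show that a finite integral forces a finite total gain. For a pure target, $\|\rho-\Pi_S\|_1\leq2\dS(\rho)$. Put $D_n=\int_{t_n}^{t_{n+1}}\|\rho(t)-\Pi_S\|_1dt\leq2\Delta t$. Choose $s_0\in(0,\Delta t/2]$ and $c_1>0$ such that
\[
\|e^{s\cL_k}\Pi_S-\Pi_S\|_1\geq c_1s,\qquad k\in\cM,\quad 0\leq s\leq s_0\bar v .
\]
Let $k$ and $v$ be the generator and gain selected at $t_n$, and let $f(s)=\|e^{sv\cL_k}\rho(t_n)-\Pi_S\|_1$. Channels contract the trace distance, so $c_1s_0v\leq f(s)+f(s+s_0)$. Integrating over $s\in[0,\Delta t/2]$ and using Jensen's inequality gives
\[
\E(D_n|\cF_{t_n})\geq\int_0^{\Delta t}f(s)\,ds\geq\tfrac14c_1s_0\,v\,\Delta t .
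\]
Since $D_n$ is bounded, $e^{-D_n}\leq1-c_2D_n$ for some $c_2>0$. Hence $\exp\sum_{j<n}\big(c_2\E(D_j|\cF_{t_j})-D_j\big)$ is a nonnegative supermartingale, and it is almost surely bounded. On the event $\{\int_0^\infty\dS(\rho(t))dt<\infty\}$, we conclude that $\int_0^\infty v_t\,dt<\infty$ almost surely.

We now show that a finite total gain cannot purify the state. Apply It\^o's formula to $\log\det\rho(t)$, up to the first time $\zeta$ at which $\rho(t)$ is singular. With generator $k$ active, the drift is
\[
v_t\Tr(\rho^{-1}L_k\rho L_k^*)+(v_t-\eta v_t^\nu)\Tr(\rho^{-1}C\rho C^*)+O(v_t),
\]
where the remainder is uniform in $\rho$. The first two terms are nonnegative. The diffusion coefficient is
\[
\sqrt\eta\,v_t^{\nu/2}\big(\Tr(C+C^*)-\dim(\cH)\,\Tr((C+C^*)\rho)\big),
\]
and its square is at most $cv_t$. For $t<\zeta$ we therefore have
\[
\log\det\rho(t)\geq\log\det\rho_0-c\int_0^tv_s\,ds+N_t,
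\]
where $N$ is a continuous martingale on $[0,\infty)$ with $\langle N\rangle_t\leq c\int_0^tv_s\,ds$. This shows that $\zeta=\infty$. On $\{\int_0^\infty v_t\,dt<\infty\}$ the martingale converges almost surely, so $\inf_t\det\rho(t)>0$. But $\dS(\rho)\geq\Tr(\Pi_R\rho)\geq\det\rho$. The event $\{\int_0^\infty\dS(\rho(t))dt<\infty\}$ is thus null.

Almost sure GES is excluded at once. GES in mean is excluded because $\E\,\dS(\rho(t))\leq c\sqrt{\dS(\hat\rho(t))}$ by~\eqref{Eq:Dist}.
\hfill$\square$

\medskip
Combining this with Theorems~\ref{Thm:Main} and~\ref{Thm:Measured} determines the optimal exponent of each individual system in two classes.

\begin{corollary}\label{Cor:Exact}
Assume \emph{\textbf{A2}} and the hypotheses of Theorem~\ref{Thm:NoGo}. Suppose either that $\ell=1$, or that \emph{\textbf{A3}} holds and $\nu=1$. For full-rank $\rho_0$, every admissible law satisfies
\[
\limsup_{t\to\infty}\frac{\log\dS(\rho(t))}{\log t}\geq-1\quad a.s.
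\]
Equality holds under $\sigma_6$ in the first case, and under $\sigma_7$ with small $\alpha,\theta$ in the second.
\end{corollary}

\section{Examples}\label{Sec:Examples}

\subsection{The spin-$\frac32$ system}
Consider the four-level example of~\cite[Section 5.2]{LGT}. In the basis $|1\rangle,\dots,|4\rangle$, the target is $\mathrm{span}\{|1\rangle,|2\rangle\}$ and $C=\mathrm{diag}(2,1,-1,-2)$. The generators are $\cL_{1,2}=\mp i[H,\cdot]+\cD_C$ and $\cL_3=\cD_L+\cD_C$, where
\[
H=i\kb31-i\kb13,\qquad L=\kb11+\kb22+\kb13+\kb34 .
\]
For $K=\mathrm{diag}(0,0,\frac12,1)$ one finds $A_1+2A_3=-\Pi_R$. The degree is one, so $\sigma_6$ gives $\E V(t)=O(t^{-2})$ and $\E\,\dS(\rho(t))=O(t^{-1})$.

Neither exponent can be improved for all initial states. Indeed, $\mathrm{span}\{|1\rangle,|3\rangle,|4\rangle\}$ is preserved by $H$, $L$, $L^*$ and $C$. Within this subspace the target is the pure state $|1\rangle$, which none of the three generators leaves invariant. Theorem~\ref{Thm:NoGo} applies to every initial state whose support is this subspace.

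\subsection{Steepest descent can be suboptimal}\label{Sec:Qubit}
Take a qubit with basis $|S\rangle,|1\rangle$, $C=0$, $K=\kb11$ and
\[
\cL_\pm=\pm[R_1,\cdot]+2\cD_{\kb S1}.
\]
A pair of this type appears in~\cite[Proposition 7]{wangliu}. The degree is one, so $V(t)=O(t^{-2})$ under $\sigma_6$.

Put $y=\mathrm{Re}\,\rho_{1S}$. At unit gain, $\dot V=\pm2y-2V$ and $\dot y=\pm(1-2V)-y$. Hence $\mathbf L_K=-2(|y|+V)$ and $\ddot V=2\mp6y$, so the constant of~\cite{LGT} is $\bar M=5$. Suppose that $|y|\leq V$ at $t_n$ and that $V$ is small. The strategy $\sigma_5$ applies the integrated gain $h=2(|y|+V)/5$, with the sign opposite to that of $y$. It decreases $V$ by $O(V^2)$ and replaces $|y|$ by
\[
\big||y|-h\big|+O(V^2)\leq\tfrac25V+O(V^2).
\]
The condition $|y|\leq V$ is therefore preserved. From a diagonal state with small $V(\rho_0)>0$, we get $V(t_{n+1})\geq V(t_n)-cV(t_n)^2$ for all $n$. With Proposition~\ref{Prop:Steepest}, this shows that $V(t)$ is exactly of order $t^{-1}$ under $\sigma_5$.

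\section{Conclusion}
Under the descent condition of~\cite{LGT} with degree $\ell$, the optimal worst-case decay of the expected infidelity, among almost surely stabilizing admissible laws, is $t^{-1/(3\cdot2^{\ell-2}-1)}$. Symmetric cycles whose amplitude depends on the current value of $V$ attain it. For pure targets that no generator leaves invariant, the loss of exponential convergence affects every admissible law.

Some questions remain open. The extremal systems have $C=0$, and we know the optimal exponent of an individual system only for them and in the setting of Corollary~\ref{Cor:Exact}. We do not know whether the rate of Theorem~\ref{Thm:Measured} is optimal for $\nu=2$. For targets of dimension greater than one and $\ell\geq2$, our bounds determine the worst-case exponent of the trace distance only up to a factor of two.

\appendix
\section{Instrumental Results}

For $c_0,e>0$ and a nonnegative sequence $(x_n)$ with $x_0>0$,
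\begin{equation}\label{Eq:Recursion}
x_{n+1}\leq x_n(1-c_0x_n^{e})\ \ \forall n\quad\Longrightarrow\quad x_n\leq(x_0^{-e}+c_0e\,n)^{-1/e}.
\end{equation}
Indeed, as long as $x_{n+1}>0$, the inequality $(1-u)^{-e}\geq1+eu$ gives $x_{n+1}^{-e}\geq x_n^{-e}+c_0e$.

In the two lemmas below, the law is admissible and runs on $[T_n,T_{n+1})$ the cycle with weights $w^n$. The variables $w^n$ and $h_n$ are $\cF_{T_n}$-measurable and satisfy~\eqref{Eq:Small}.

\begin{lemma}\label{Lemma:Inside}
Let $Y(t)=V(t)+h_n^2$ on $[T_n,T_{n+1}]$. There is $\mu\geq1$, independent of the law, of $n$ and of $\rho_0$, such that for $T_n\leq s\leq t\leq T_{n+1}$,
\[
\mu^{-1}Y(s)\leq\E(Y(t)|\cF_s)\leq\mu Y(s).
\]
If $C$ commutes with $\Pi_S$, then also $\E(Y(t)^2|\cF_s)\leq\mu Y(s)^2$.
\end{lemma}
\emph{Proof.}
For $k\in\cM_0$, we have $|\Tr(A_k\rho)|\leq\|A_k\|\,\dS(\rho)\leq c\sqrt{V(\rho)}$. The gains are at most $\ell h_n/(2\Delta t)$. The drift of $Y$ is therefore bounded in modulus by $ch_n\sqrt{V(t)}\leq cY(t)$, and Gr\"onwall's inequality gives both first-moment bounds. If $C$ commutes with $\Pi_S$, then $KC+C^*K$ is supported on $\cH_R$, so $|\Tr(K\cG_C(\rho))|\leq cV(\rho)$. By It\^o's formula the drift of $Y^2$ is at most $cY^2$, and Gr\"onwall's inequality applies again.
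\hfill$\square$

\begin{lemma}\label{Lemma:Rate}
Let $r=1$, or let $r=1/2$ and $C$ commute with $\Pi_S$. Suppose that there are $c_0,\kappa>0$ such that, for all $n$ and $\rho_0$,
\[
\E(V_{n+1}^r|\cF_{T_n})\leq(1-c_0V_n^\kappa)V_n^r .
\]
Then there is a constant $M$ such that, for all $\rho_0$, $t\geq0$ and $\lambda>0$,
\begin{equation}\label{Eq:Rate}
\E V(t)^r\leq M\beta_\kappa(t)^r,\qquad\PP\Big(\sup_{s\geq t}V(s)>\lambda\beta_\kappa(t)\Big)\leq M\lambda^{-r}.
\end{equation}
Moreover, $\cH_S$ is GAS in mean and almost surely, $\E\,\dS(\rho(t))=O(t^{-1/(2\kappa)})$, and $V(t)=O(t^{-1/\kappa}\log^{2/r}t)$ almost surely.
\end{lemma}
\emph{Proof.}
If $V(\rho_0)=0$, all gains vanish and there is nothing to prove. Otherwise let $x_n=\E V_n^r$. By Jensen's inequality, $x_{n+1}\leq x_n(1-c_0x_n^{\kappa/r})$. Since $V(\rho_0)\leq1$, \eqref{Eq:Recursion} gives $x_n\leq c\beta_\kappa(t)^r$ for $t\in[T_n,T_{n+1}]$. For such $t$, Lemma~\ref{Lemma:Inside} gives $\E(V(t)^r|\cF_{T_n})\leq(2\mu V_n)^r$. This proves the first bound in~\eqref{Eq:Rate}.

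Define $Z(t)=\E(V^r_{n+1}|\cF_t)$ for $t\in[T_n,T_{n+1})$, taking a continuous version on each cycle. Since $(V_n^r)$ is a supermartingale, $Z$ is a nonnegative right-continuous supermartingale, and $\E Z(T_n)\leq x_n$. On the $n$-th cycle,
\[
V(t)^r\leq Y(t)^r\leq\mu^2\,\E\big(Y(T_{n+1})^r\big|\cF_t\big)\leq\mu^2\big(Z(t)+V_n^r\big).
\]
For $r=1$, the middle inequality follows directly from Lemma~\ref{Lemma:Inside}. For $r=1/2$, combine that lemma with the conditional form of H\"older's inequality $\E Y\leq(\E\sqrt Y)^{2/3}(\E Y^2)^{1/3}$. By continuity, the inequality between the outer terms holds almost surely for all $t$ at once. The maximal inequality for the supermartingales $Z$ and $(V_n^r)$ now gives
\[
\PP\Big(\sup_{s\geq T_n}V(s)^r>y\Big)\leq\frac{4\mu^2x_n}y,\qquad y>0 .
\]
Taking $y=(\lambda\beta_\kappa(t))^r$, with $t\in[T_n,T_{n+1})$, proves the second bound in~\eqref{Eq:Rate}.

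Apply that bound with $t=2^j$ and $\lambda=j^{2/r}$. The Borel--Cantelli lemma gives the almost sure rate. The same bound at $t=0$, together with~\eqref{Eq:Dist}, gives the stability condition in the definition of almost sure GAS. Finally,
\[
\dS(\hat\rho(t))\leq\E\,\dS(\rho(t))\leq c\big(\E V(t)^r\big)^{1/(2r)}\leq c\sqrt{\beta_\kappa(t)}\leq c\sqrt{\dS(\rho_0)} ,
\]
which gives GAS in mean and the rate for $\E\,\dS(\rho(t))$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{barchielli}
A.~Barchielli and M.~Gregoratti.
\newblock {\em Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}.
\newblock Springer, 2009.

\bibitem{benoist}
T.~Benoist, C.~Pellegrini, and F.~Ticozzi.
\newblock Exponential stability of subspaces for quantum stochastic master equations.
\newblock {\em Ann. Henri Poincar\'e}, 18:2045--2074, 2017.

\bibitem{borwein}
J.~M. Borwein and H.~Wolkowicz.
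\newblock Regularizing the abstract convex program.
\newblock {\em J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{bouten}
L.~Bouten, R.~van Handel, and M.~R. James.
\newblock An introduction to quantum filtering.
\newblock {\em SIAM J. Control Optim.}, 46:2199--2241, 2007.

\bibitem{cardona}
G.~Cardona, A.~Sarlette, and P.~Rouchon.
\newblock Exponential stabilization of quantum systems under continuous non-demolition measurements.
\newblock {\em Automatica}, 112:108719, 2020.

\bibitem{grigoletto}
T.~Grigoletto and F.~Ticozzi.
\newblock Stabilization via feedback switching for quantum stochastic dynamics.
\newblock {\em IEEE Control Systems Letters}, 6:235--240, 2022.

\bibitem{LAM}
W.~Liang, N.~H. Amini, and P.~Mason.
\newblock On exponential stabilization of $N$-level quantum angular momentum systems.
\newblock {\em SIAM J. Control Optim.}, 57:3939--3960, 2019.

\bibitem{LGT}
W.~Liang, T.~Grigoletto, and F.~Ticozzi.
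\newblock Dissipative feedback switching for quantum stabilization.
\newblock arXiv:2209.11709.

\bibitem{review}
W.~Liang, J.~Zhang, G.~Guo, and D.~Dong.
\newblock Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial.
\newblock arXiv:2609.06111, 2026.

\bibitem{mirrahimi}
M.~Mirrahimi and R.~van Handel.
\newblock Stabilizing feedback controls for quantum systems.
\newblock {\em SIAM J. Control Optim.}, 46:445--467, 2007.

\bibitem{scaramuzza}
P.~Scaramuzza and F.~Ticozzi.
\newblock Switching quantum dynamics for fast stabilization.
\newblock {\em Phys. Rev. A}, 91:062314, 2015.

\bibitem{strang}
G.~Strang.
\newblock On the construction and comparison of difference schemes.
\newblock {\em SIAM J. Numer. Anal.}, 5:506--517, 1968.

\bibitem{sturm}
J.~F. Sturm.
\newblock Error bounds for linear matrix inequalities.
\newblock {\em SIAM J. Optim.}, 10:1228--1248, 2000.

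\bibitem{wangliu}
Y.~Wang and R.~Liu.
\newblock From static Lindblad stabilizability to robust physical control sequences.
\newblock arXiv:2610.02362, 2026.

\end{thebibliography}

\end{document}
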